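# On Scalar Extremum Seeking with Rough Costs and the Hölder-1/2 Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the basic extremum seeking scheme (static map of one variable, gain $\varepsilon$, sinusoidal dither of amplitude $a$) when the cost is not Lipschitz. Two properties are considered: uniqueness of solutions, and convergence of every bounded solution to a solution with the period of the dither. Each holds for all costs of Hölder-1/2 seminorm at most $L$ if and only if $\varepsilon^2L^2<8a$. For a locally Lipschitz cost plus a Brownian path of intensity $\sigma$, uniqueness holds almost surely if and only if $\varepsilon^2\sigma^2\le 2a$, whereas convergence holds almost surely at each fixed tuning. For Hölder exponents above 1/2 the Poincaré map is continuously differentiable. Consequently, at small gain and small amplitude, the attracting periodic solution of a nondegenerate unimodal cost survives any ripple that is small in such a Hölder seminorm. This robustness fails at exponent 1/2.

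## 1. Introduction

Extremum seeking is meant for costs about which little is known, yet its analysis usually assumes that the cost is smooth. For a static map $h$ of one variable the basic scheme is

$$\dot x(t)=-\varepsilon\sin(t)\,h\big(x(t)+a\sin(t)\big),\qquad \varepsilon,a>0. \tag{1.1}$$

Its local and semi-global stability were established by averaging in [6, 14]. Karafyllis and Krstic [5] studied (1.1) through its Poincaré map. For $h\in C^1$ they observed that, at every gain, each bounded solution converges to a $2\pi$-periodic one, which is an instance of Massera's theorem [8]. For unimodal $h\in C^3$ with a nondegenerate minimum, and for small parameters, they obtained a single periodic solution that attracts a prescribed interval.

The proof of the first statement uses the derivative of $h$ only to keep solutions ordered and continuously dependent on their data, and the conclusion involves no derivative. This raises the question of how rough $h$ may be. Non-convex costs are treated in [10], practical stability for locally Lipschitz costs is proved in [15], and [2] gives an averaging theorem with asymptotic stability for Lipschitz systems. We know of no result on uniqueness, or on convergence to periodic solutions, for (1.1) below Lipschitz regularity. General theory does not help: scalar periodic equations without uniqueness can have subharmonic solutions of all orders [11].

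We prove three main results:

1) Theorem 1 gives the exact gain threshold for uniqueness and for convergence in the Hölder-1/2 class.
2) Theorem 2 shows that, among all continuous costs, failure of convergence is exceptional at each fixed tuning.
3) Theorem 3 shows that the Poincaré map is $C^1$ for Hölder exponents above 1/2, with a formula for its derivative that contains no derivative of $h$.

The exponent 1/2 has a simple origin. Take the input $y=x+a\sin t$ as the independent variable and set $u=a\cot t$. For $t\in(0,\pi)$, equation (1.1) becomes

$$\frac{du}{dy}=-\frac{a\,(1+u^2/a^2)^{3/2}}{u-\varepsilon h(y)}. \tag{1.2}$$

Up to a smooth factor, this is the backward Loewner equation on the real line, with Loewner time $ay/2$ and with the cost as driving function. Our two thresholds correspond to Lind's constant 4 [7] and to the value $\kappa=4$ for the Schramm–Loewner evolution [13].

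Several ideas are borrowed. The inequality behind Theorem 1(a) and the cusps in Theorem 1(b) are adapted from [7]. The Bessel argument for Brownian costs is that of [13], and the same transition occurs in the domain-wall model of [1]. Theorem 3 resembles the gain of half a derivative for Loewner slits [16]. Uniqueness through the inverse function appears in [3], and uniqueness through monotonicity in time appears in [9]. The reduction (1.2) and the conclusions for (1.1) appear to be new.

Section 2 states the main results. Section 3 applies them to random costs and Section 4 to costs with ripple. Section 5 contains the proofs and Section 6 concludes.

**Notation.**

* We write $[h]_\alpha=\sup_{y\ne z}|h(y)-h(z)|/|y-z|^\alpha$. The class $C^\alpha_{loc}$ consists of the functions for which this quantity is finite on every compact interval. The space $C^0(\mathbb R)$ carries the topology of locally uniform convergence.
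* "Increasing" and "decreasing" are meant strictly, and $s^+=\max(s,0)$.
* For a dyadic interval $I=[k2^{-j},(k+1)2^{-j}]$, where $j\ge0$ and $k\in\mathbb Z$, the tent $\psi_I$ vanishes outside $I$, equals 1 at the midpoint, and is affine on each half of $I$.

## 2. Main Results

Let $h$ be continuous. In terms of $y=x+a\sin t$, system (1.1) reads

$$\dot y=F(t,y):=a\cos t-\varepsilon h(y)\sin t. \tag{2.1}$$

Local solutions exist by Peano's theorem. We study the following properties.

**(U)** *Two solutions that agree at one time agree on their common interval of definition.*

**(C)** *For every solution $x$ that is bounded on some $[t_0,+\infty)$ there is a $2\pi$-periodic solution $x^*$ with $x(t)-x^*(t)\to0$ as $t\to+\infty$.*

**Theorem 1:** *Let $\varepsilon,a,L>0$.*

*(a) If $\varepsilon^2L^2<8a$, then (U) and (C) hold for every $h$ that satisfies*

$$\limsup_{z\to y}\frac{|h(z)-h(y)|}{|z-y|^{1/2}}\le L\quad\text{for all }y\in\mathbb R. \tag{2.2}$$

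*(b) If $\varepsilon^2L^2\ge8a$, there exist $\beta>0$ and a cost $h$ with $[h]_{1/2}\le L$ that have the following property. For every sequence $c_0,c_1,\ldots$ in $[-\beta,\beta]$ there is a bounded solution with $x(0)=0$ and $x((2n+1)\pi)=c_n$ for all $n$. There are also periodic solutions of minimal period $2n\pi$ for every $n\ge1$. In particular, (U) and (C) both fail. The cost can be chosen with $\sup|h|$ arbitrarily small.*

Theorem 1 separates three regimes.

1) If $h\in C^\alpha_{loc}$ with $\alpha>1/2$, then (U) and (C) hold at every tuning.
2) At $\alpha=1/2$ the tuning decides.
3) If $\alpha<1/2$, then at every tuning both properties fail for some costs of arbitrarily small $C^\alpha$ norm. This follows from part (b) and the inequality $[h]_\alpha\le[h]_{1/2}^{2\alpha}(2\sup|h|)^{1-2\alpha}$.

The behavior in part (b) requires a coincidence. The next result makes this precise without any modulus of continuity.

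**Theorem 2:** *Fix $\varepsilon,a>0$. There are analytic (hence universally measurable) sets $E_I\subseteq C^0(\mathbb R)$, one for each dyadic interval $I$, such that:*

*(a) property (C) holds for every continuous $h$ outside $\bigcup_I E_I$;*

*(b) for every $I$ and every continuous $h$, the set $\{\lambda\in\mathbb R: h+\lambda\psi_I\in E_I\}$ is at most countable.*

When (U) holds, let $P(x_0)=x(2\pi)$, where $x$ is the solution with $x(0)=x_0$. This Poincaré map is defined on an open, possibly empty, set $D$.

**Theorem 3:** *Let $h\in C^\alpha_{loc}$ with $\alpha\in(1/2,1]$, and let $\varepsilon,a>0$. Then $P\in C^1(D)$ and $P'(x_0)=\exp(-\varepsilon\Lambda(h,x_0,\varepsilon))$, where*

$$\Lambda(h,x_0,\varepsilon)=a\sum_{k=0}^{1}\int_{k\pi}^{(k+1)\pi}\frac{h(m_k)-h(y(t))}{F(t,y(t))\,F(t,m_k)}\,dt. \tag{2.3}$$

*Here $y$ solves (2.1) with $y(0)=x_0$, and $m_0=\max_{[0,\pi]}y$, $m_1=\min_{[\pi,2\pi]}y$. The integrals converge absolutely, and $\Lambda$ is continuous in $(x_0,\varepsilon)$ up to and including $\varepsilon=0$. The maps $x_0\mapsto x(t)$ are locally Lipschitz on $D$, uniformly in $t\in[0,2\pi]$.*

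## 3. Applications to Random Costs

Let $c_I(h)$ be the value of $h$ at the midpoint of $I$ minus the mean of its values at the two endpoints. This is the coefficient of $\psi_I$ in the Faber–Schauder expansion of $h$. Theorem 2 and Fubini's theorem give the following.

**Corollary 1:** *Let $h$ be a random continuous function. Suppose that, for every dyadic $I$, the coefficient $c_I(h)$ has an atomless law and is independent of $h-c_I(h)\psi_I$. Then, for each fixed $\varepsilon,a>0$, property (C) holds almost surely.*

**Example 1:** Let $h(y)=y^2+\sum_I(1+j)^{-2}U_I\psi_I(y)$, where $|I|=2^{-j}$ and the $U_I$ are independent and uniform on $[-1,1]$. Almost surely, $h$ is not Hölder of any order on any interval. Corollary 1 still applies. ◁

Brownian paths narrowly miss the Hölder-1/2 class, so Theorem 1 does not apply to them. They have a threshold of their own.

**Theorem 4:** *Let $h=h_0+\sigma B$, where $h_0$ is locally Lipschitz, $\sigma>0$, and $B$ is a two-sided standard Brownian motion with $B(0)=0$. Fix $\varepsilon,a>0$.*

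*(a) If $\varepsilon^2\sigma^2\le2a$, then (U) holds almost surely.*

*(b) If $\varepsilon^2\sigma^2>2a$, then (U) fails almost surely on the event that $h$ has a zero. This event has positive probability, and it has probability one if $h_0(0)=0$.*

*(c) In both cases (C) holds almost surely.*

In part (a), a single event of probability one serves all initial conditions. In part (b), system (1.1) may have no flow, yet by part (c) every bounded solution still converges.

## 4. Applications to Costs with Ripple

We now let $h=h_0+r$, where $h_0$ is smooth and $r$ is rough. Set

$$H(x)=\int_0^{2\pi}h(x+a\sin t)\sin t\,dt. \tag{4.1}$$

**Theorem 5:** *Let $a,m,R>0$ and $\alpha\in(1/2,1]$. Suppose that $h_0\in C^2(\mathbb R)$ satisfies $h_0''\ge m$ on $[-2a,2a]$ and $xh_0'(x)\ge mx^2$ for $|x|\le R+2a$. Suppose also that*

$$[r]_\alpha<\left(\alpha-\tfrac12\right)m\,a^{2-\alpha}. \tag{4.2}$$

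*Then $H$ has exactly one zero $\bar x$ in $(-a,a)$, and there is $\varepsilon^*>0$ with the following property. For every $\varepsilon\in(0,\varepsilon^*)$, system (1.1) has a $2\pi$-periodic solution $x^*$ to which every solution with $|x(t_0)|\le R$, for some $t_0$, converges exponentially. Moreover, $x^*\to\bar x$ uniformly as $\varepsilon\to0$.*

The assumptions of [5] are $h_0\in C^3$, $xh_0'(x)>0$ for $x\neq 0$, and $h_0''(0)>0$. Under them, for each $R$ there is an $m$ for which the hypotheses on $h_0$ hold for all small $a$.

**Example 2:** Let $h(y)=y^2+\delta\sum_{n\ge0}2^{-n\alpha}\cos(2^ny)$ with $\alpha\in(1/2,1)$ and $\delta>0$. This cost is nowhere differentiable and has a local minimum in every interval. For small $\delta$ and then small $\varepsilon$, all solutions that start in $[-R,R]$ nevertheless converge to the same periodic solution. ◁

The margin in (4.2) vanishes as $\alpha\to1/2$, and no positive margin is possible at $\alpha=1/2$.

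**Proposition 1:** *Let $a,\delta>0$ and $r(y)=\delta\sqrt{(a-|y|)^+}$, so that $[r]_{1/2}\le\delta$. For $h(y)=y^2+r(y)$ and all sufficiently small $\varepsilon$, system (1.1) has at least three $2\pi$-periodic solutions with $|x(0)|<2a$.*

## 5. Proofs

We use three standard facts about scalar equations with continuous right-hand side [4, Chapters II and III].

* *Kamke's theorem.* Suppose that the right-hand sides converge locally uniformly, that the initial data converge, and that the limit problem has a unique solution on a compact interval. Then the solutions converge uniformly on that interval.
* *Kneser's theorem.* If all solutions from a point exist up to time $t$, their values at $t$ form an interval.
* *Comparison.* A subsolution lies below the maximal solution with the same initial value, and a supersolution lies above the minimal one.

Equation (2.1) has two symmetries. If $y$ is a solution for the cost $h$, then

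$$-y(t+\pi)\ \text{ is a solution for }h(-\,\cdot),\qquad y(\pi-t)\ \text{ is a solution for }-h. \tag{5.1}$$

On $(0,\pi)$ we often use the time $v=-\cos t$, in which

$$\frac{dy}{dv}=g(v)-\varepsilon h(y),\qquad g(v)=-\frac{av}{\sqrt{1-v^2}},\qquad g'(v)=-\frac{a}{(1-v^2)^{3/2}}\le-a. \tag{5.2}$$

Call $(t_0,y_0)$ a *branching point* if two solutions through it differ at every time of some interval $(t_0,t_0+\delta)$. Call it a *merging point* if the same happens on some $(t_0-\delta,t_0)$. Property (U) holds exactly when there are no points of either kind.

**Lemma 1:** *Let $h$ be continuous and consider only times in $[0,\pi]$.*

*(i) Every solution is increasing, or decreasing, or first increasing and then decreasing.*

*(ii) A point is a branching point if and only if $F=0$ there and some solution leaves it increasing. It is a merging point if and only if $F=0$ there and some solution arrives at it decreasing.*

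*(iii) A solution is increasing before it passes through a branching point, and decreasing after it passes through a merging point.*

*(iv) Two solutions cannot satisfy $y<z$ at one time and $y>z$ at another.*

**Proof:** For each $c$, the function $F(\cdot,c)$ has a single zero $\theta(c)\in(0,\pi)$. It is positive before this zero and negative after it. In particular, no solution is constant on an interval.

Suppose that $s_1<s_2<s_3$ and $y(s_2)<c<\min(y(s_1),y(s_3))$. Then $y$ takes the value $c$ at times $t'<t''$ with $\dot y(t')\le0\le\dot y(t'')$. This gives $t''\le\theta(c)\le t'$, a contradiction. Hence (i) holds.

Near a point where $F\ne0$, the inverse of a solution satisfies $dt/dy=1/F(t,y)$. The right-hand side is continuous and is Lipschitz in $t$, so the point is neither branching nor merging.

Next let $y,z$ be decreasing solutions of (5.2) on $[v_0,v_1]$ with $y(v_0)=z(v_0)$. For small $\delta>0$, the function $y(v-\delta)-z(v)$ is positive at $v_0+\delta$. At any zero its derivative equals $g(v-\delta)-g(v)>0$, so it has no first zero. Letting $\delta\to0$ gives $y\ge z$, and by symmetry $y=z$. Together with (i), this shows that some solution leaves each branching point increasing.

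Conversely, suppose that $F(t_0,y_0)=0$. Replace $h(y)$ by $h(\min(y,y_0))$. The new right-hand side is negative for $y\ge y_0$ and $t\in(t_0,\pi]$. A solution of the new equation from $(t_0,y_0)$ therefore stays at or below $y_0$, and so it solves (2.1). If another solution leaves the point increasing, the point is branching. The statement on merging points follows from (5.1). This proves (ii).

For (iii), concatenate the given solution with the one provided by (ii), and apply (i).

For (iv), suppose that the order is reversed between two times. The first meeting point between these times is merging and the last is branching. By (ii) we can arrive at the first decreasing, follow $y$ to the last, and leave it increasing. This contradicts (i). ◁

By (5.1), Lemma 1 also holds on $[\pi,2\pi]$ with "increasing" and "decreasing" exchanged.

**Lemma 2:** *Let $h$ be continuous. If no $2\pi$-periodic solution passes through both a branching point and a merging point, then (C) holds.*

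**Proof:** Let $y$ be a bounded solution and put $\Delta(t)=y(t+2\pi)-y(t)$. Suppose first that $\Delta\ge0$ for all large $t$, or that $\Delta\le0$ for all large $t$. Then the translates $y(\cdot+2\pi n)$ are eventually monotone in $n$ and uniformly Lipschitz. They converge uniformly on $[0,2\pi]$ to a solution with equal end values, as required.

Otherwise there are $s_1<\tau<s_2$ with $\Delta(\tau)=0$ and $\Delta(s_1)\Delta(s_2)\neq0$. The periodic extension $p$ of $y|_{[\tau,\tau+2\pi]}$ is a solution. Since $\Delta(s_1)\ne0$, it differs from $y$ at some time before $\tau$. Since $\Delta(s_2)\ne0$, it differs from $y$ at some time after $\tau+2\pi$. Thus $p$ passes through points of both kinds, contrary to the hypothesis. ◁

**Proof of Theorem 1:** (a) Condition (2.2) is preserved by (5.1). By Lemma 2 it suffices to exclude branching points with $t_0\in(0,\pi)$.

Suppose that $(v_0,y_0)$ is such a point, so that $g(v_0)=\varepsilon h(y_0)$. Let $y$ leave it increasing and put $w(s)=y(v_0+s)-y_0$. Choose $L'>L$ with $\varepsilon^2L'^2<8a$. By (5.2), on some interval $(0,\delta]$ we have $w>0$ and

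$$w'\le\varepsilon L'\sqrt w-as.$$

In particular $(\sqrt w)'\le\varepsilon L'/2$, so $\mu=\sup_{0<s\le\delta}\sqrt{w(s)}/s$ is finite and positive. Then $w'\le(\varepsilon L'\mu-a)s$, and integration gives $2\mu^2\le\varepsilon L'\mu-a$. This forces $\varepsilon^2L'^2\ge8a$, a contradiction.

(b) Replacing $y$ by $y/a$ and $h$ by $(\varepsilon/a)h(a\,\cdot)$, we may assume that $\varepsilon=a=1$. It then suffices to treat $L=\sqrt8$.

Fix $\eta\in(0,1/32]$. Fix also a smooth odd function $\chi\not\equiv0$, supported in $[-1/2,1/2]$, with $y\chi(y)\ge0$. Let $Y$ solve (2.1) for the cost $\delta\chi$ with $Y(0)=0$. As $\delta\to0^+$, we have $Y\to\sin$ uniformly on $[0,\pi]$ and

$$Y(\pi)=-\delta\int_0^\pi\chi(\sin t)\sin t\,dt+O(\delta^2)<0.$$

Put $b=Y(\pi/2)$, so that $b\to1$. For small $\delta$ we have $\dot Y=\cos t$ near $\pi/2$. Lemma 1(i) then gives $|Y|\le b$ on $[0,\pi]$. Define the odd cost

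$$h(y)=\delta\chi(y)-\operatorname{sgn}(y)\sqrt{8\min\{(|y|-b)^+,\eta\}}.$$

The function $Y$ is a solution on $[0,\pi]$ for this cost too.

Take $\delta$ so small that $b\ge3/4$, $\delta[\chi]_{1/2}\le\sqrt8$ and $\sup|h|=\sqrt{8\eta}\le1/2$. The Hölder bound with constant $\sqrt8$ holds on each of $(-\infty,-1/2]$, $[-b,b]$ and $[1/2,\infty)$. Any other pair of points is at distance at least $1/4$, and the values of $h$ there differ by at most 1. Hence $[h]_{1/2}\le\sqrt8$.

For $w=y-b\in[0,\eta]$, equation (5.2) reads $w'=\sqrt{8w}-v/\sqrt{1-v^2}$. The function $\underline w(v)=v^2(1-v)^2/2$ satisfies

$$\sqrt{8\underline w}-\frac{v}{\sqrt{1-v^2}}-\underline w'=v\left(1+v-2v^2-\frac1{\sqrt{1-v^2}}\right).$$

So $\underline w$ is a subsolution on some $[0,v_1]$, where $v_1>0$ does not depend on $\delta$. By comparison, there is a solution $Z$ that agrees with $Y$ on $[0,\pi/2]$ and satisfies $Z(t_1)\ge b+\underline w(v_1)$ at $t_1=\arccos(-v_1)$.

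While $Z\ge0$ we have $h(Z)\le\delta\max|\chi|$. For small $\delta$ and all $t\in[t_1,\pi]$ it follows that

$$Z(t)\ge\underline w(v_1)+b-1-\pi\delta\max|\chi|>0.$$

Put $\beta=\min(-Y(\pi),Z(\pi))>0$. By Kneser's theorem, for each $c\in[-\beta,\beta]$ there is a solution $y_c$ on $[0,\pi]$ that goes from $0$ to $c$. Since $h$ is odd, $-y_{-c}(2\pi-t)$ is a solution on $[\pi,2\pi]$ that goes from $c$ to $0$.

Concatenate these loops with $c=c_0,c_1,\ldots$. The resulting solution is bounded, because $h$ is bounded and $y(2n\pi)=0$. Periodic sequences give the subharmonic solutions. Finally, $\eta$ can be taken arbitrarily small. ◁

**Proof of Theorem 2:** *Step 1: the exceptional sets.* Fix $I$, and let $s\in(0,\pi]\cap\pi\mathbb Q$. A *half-period* is an interval $J_k=[k\pi,(k+1)\pi]$. We say that a solution *avoids* $I$ if it takes no value in $I$. Define two sets of numbers.

* $M$ is the set of $c$ such that two distinct solutions on some $[t',0]\subseteq J_{-1}$ avoid $I$ and equal $c$ at time $0$.
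* $N_s$ is the set of $c$ such that two distinct solutions on some $[s,t']$, contained in one half-period, avoid $I$ and equal $c$ at time $s$.

Both sets are unchanged when $h$ is replaced by $h+\lambda\psi_I$. Both are also countable. Indeed, to each $c$ we can assign a rational time and a rational level that strictly separates its two solutions at that time. By Lemma 1(iv), different values of $c$ receive different pairs.

Call a solution $y$ on $[0,s]$ a *link* if the following hold:

* $y(0)\in M$, $y(s)\in N_s$ and $\psi_I(y)\not\equiv0$;
* every solution on a subinterval of $[0,s]$ that meets $y$ coincides with $y$.

Let $E_I^0$ be the set of costs that have a link for some $s$. Put $E_I=E_I^0\cup\{h:h(-\,\cdot)\in E^0_{-I}\}$.

The second condition on a link is a $G_\delta$ condition on $(h,y)$. To see this, take an interval $J\subseteq[0,s]$ with endpoints in $\pi\mathbb Q$ and an integer $n\ge1$. Consider the pairs $(h,y)$ for which some solution $z$ on $J$ satisfies $\min|z-y|=0$ and $1/n\le\max|z-y|\le n$. They form a closed set by the Arzelà–Ascoli theorem, and the condition fails exactly on the union of these sets.

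The other conditions are Borel, or assert the existence of solutions with Borel properties on an interval whose endpoint $t'$ may be taken rational. So $E_I^0$ is a countable union of projections of Borel subsets of Polish spaces. Hence $E_I$ is analytic.

*Step 2: proof of (b).* Fix $h$, $s$, and a pair of end values in $M\times N_s$. Suppose that $h+\lambda_1\psi_I$ and $h+\lambda_2\psi_I$, with $\lambda_1<\lambda_2$, have links $y_1,y_2$ with these end values. Since $\psi_I\ge0$ and $\sin t\ge0$ on $[0,s]$, the function $y_2$ is a subsolution of the equation for $\lambda_1$.

For that equation, $y_1$ is the only solution from its left end and the only solution from its right end. Forward comparison gives $y_2\le y_1$, and backward comparison gives $y_2\ge y_1$. Subtracting the two equations then yields $\psi_I(y_1)\equiv0$, a contradiction.

Thus each of countably many choices admits at most one $\lambda$. The same holds for the reflected set, which proves (b).

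*Step 3: proof of (a).* Suppose that (C) fails. By Lemma 2, some $2\pi$-periodic solution $p$ passes through points of both kinds. Choose $k<l$, with $l-k$ minimal, such that $p$ has a merging time $t_m\in J_k$ and a branching time $t_b\in J_l$. Periodicity gives $l-k\le2$. If $l-k=2$, then $p$ meets neither kind of point in $J_{k+1}$.

After a shift by a multiple of $2\pi$, and the first symmetry in (5.1) if necessary, we may assume that $k=-1$. By Lemma 1(iii), $p$ is increasing on $[t_m,0]$.

Suppose that $l=0$. Then $p$ is increasing on $[0,t_b]$. Since $\dot p(0)=a$, we can choose $s\in(0,t_b)\cap\pi\mathbb Q$ with $\dot p>0$ on $[0,s]$. Choose a dyadic interval $I\subset(p(0),p(s))$.

Suppose that $l=1$. Then $p$ is decreasing on $[\pi,t_b]$. Take $s=\pi$ and choose a dyadic interval

$$I\subset\Big(\max(p(0),p(\pi)),\ \max_{[0,\pi]}p\Big).$$

This is possible because $\dot p(0)>0>\dot p(\pi)$.

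In both cases $p$ avoids $I$ on $[t_m,0]$ and on $[s,t_b]$. Hence $p(0)\in M$ and $p(s)\in N_s$. On $[0,s]$, the solution $p$ crosses $I$ and meets no branching or merging point. So $p|_{[0,s]}$ is a link, and the original cost lies in $\bigcup_IE_I$. ◁

**Proof of Theorem 3:** Property (U) holds by Theorem 1(a). By (5.1) it suffices to analyze the half-period $[0,\pi]$. We allow $\varepsilon=0$.

Let $\tau$ be the time at which $y$ attains its maximum $m_0$. By (U) and Lemma 1(ii), $F(t,y(t))\ne0$ for $t\neq\tau$. Also

$$F(t,m_0)=a\,\frac{\sin(\tau-t)}{\sin\tau},\qquad a\cot\tau=\varepsilon h(m_0).$$

Below, $C$ depends only on $a$, $\alpha$, and bounds for $\varepsilon$, for $|y|$, and for the $C^\alpha$ norm of $h$ on the range of $y$. Put $d=|t-\tau|$ and $w=m_0-y(t)$. Then $d/C\le|F(t,m_0)|\le Cd$ and $|\dot y|\le Cd+C\sqrt w$.

Since $w$ is monotone on each side of $\tau$, integration gives $w\le Cd^2+Cd\sqrt w$. Hence $w\le Cd^2$. With $Q(t)=F(t,y(t))/F(t,m_0)$ we obtain

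$$|h(m_0)-h(y(t))|\le Cd^{2\alpha},\qquad |Q(t)-1|\le Cd^{2\alpha-1}. \tag{5.3}$$

The integrand $G$ in (2.3) therefore satisfies

$$|G(t)|\le Cd^{2\alpha-2}\quad\text{for }0<d\le1/C. \tag{5.4}$$

This bound is integrable because $\alpha>1/2$.

Now let $x_n\to x_0$ and $\varepsilon_n\to\varepsilon$, and let $h_n\to h$ locally uniformly with locally bounded $C^\alpha$ norms. By Kamke's theorem the solutions converge uniformly, and so their maximum times converge to $\tau$. The integrands converge uniformly outside any neighborhood of $\tau$. Near $\tau$, estimate (5.4) holds uniformly in $n$. Consequently

$$\Lambda(h_n,x_n,\varepsilon_n)\to\Lambda(h,x_0,\varepsilon). \tag{5.5}$$

Suppose next that $h$ is smooth. A direct computation gives

$$F_t(t,y)F(t,c)-F_t(t,c)F(t,y)=\varepsilon a\,(h(c)-h(y)).$$

Combining this with $\frac{d}{dt}F(t,y(t))=F_t+F_yF$, we find for $t\neq\tau$ that

$$F_y(t,y(t))=\frac{d}{dt}\log Q(t)-\varepsilon aG(t).$$

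The function $Q$ is positive, extends continuously to $\tau$ by (5.3), and satisfies $Q(0)=Q(\pi)=1$. The variational equation thus gives

$$\frac{\partial y(t)}{\partial x_0}=Q(t)\exp\left(-\varepsilon a\int_0^tG(s)\,ds\right),\qquad t\in[0,\pi]. \tag{5.6}$$

Composing the two half-periods proves the formula for $P'$ when $h$ is smooth.

For general $h$, apply this to mollifications $h_n$. Their Poincaré maps converge to $P$ locally uniformly on $D$. By (5.5), the derivatives converge locally uniformly to $\exp(-\varepsilon\Lambda)$. The same estimates bound (5.6) locally uniformly in $x_0$, and uniformly in $t$ and large $n$. This gives the Lipschitz statement. ◁

**Proof of Theorem 4:** Part (c) follows from Corollary 1 and Lévy's construction of Brownian motion.

For the other parts, fix rationals $q$ and $\ell>0$ with $0\notin[q-\ell,q]$. On $[0,\ell]$, the law of $s\mapsto h(q-s)$ is equivalent to that of $\xi-\sigma W(s)$, where $\xi$ is standard normal and $W$ is an independent standard Brownian motion. Indeed, the Cameron–Martin theorem removes $h_0$. After that, both processes have positive densities for their two end values and are Brownian bridges given these values. Equivalent laws have the same null sets, so we work with the second process and condition on $\xi$.

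Consider a solution of (5.2) with positive derivative, and let $V(s)$ be its time at level $q-s$. Then

$$V'=-1/X,\qquad X(s):=g(V(s))-\varepsilon h(q-s)>0. \tag{5.7}$$

As long as $X>0$, this equation has a unique solution, which is adapted to $W$. It satisfies

$$dX=\frac{a(1-V^2)^{-3/2}}{X}\,ds+\varepsilon\sigma\,dW. \tag{5.8}$$

If $X$ tends to zero at some $\zeta\le\ell$, then Lemma 1(ii) gives a branching point at level $q-\zeta$.

(a) Itô's formula gives

$$d\log X=\Big(a(1-V^2)^{-3/2}-\tfrac12\varepsilon^2\sigma^2\Big)X^{-2}\,ds+\varepsilon\sigma X^{-1}\,dW.$$

The drift is nonnegative. The last term is a time-changed Brownian motion, so it cannot tend to $-\infty$ [12, Chapter V]. Hence, almost surely, $X$ does not reach zero for any rational $q$, $\ell$ and $V(0)$.

Suppose that there is a branching point with time in $(0,\pi)$ and level $y_0\ne0$. Follow an increasing solution from it to a nearby rational level $q$ at which its derivative is positive. Choose $\ell$ with $y_0\in(q-\ell,q)$ and $0\notin[q-\ell,q]$. Read backward from level $q$, this solution solves (5.7), and its $X$ reaches zero before $\ell$.

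Increase $V(0)$ slightly to a rational value, keeping $X(0)>0$. By uniqueness for (5.7), the new $V$ stays larger, so the new $X$ stays smaller and also reaches zero. This is the null event just excluded.

A branching point at level $0$ would give $\varepsilon h(y(v))\le g(v)<g(v_0)=\varepsilon h(0)$ along an increasing solution. Then $h<h(0)$ on a right neighborhood of $0$. By the law of the iterated logarithm, this has probability zero.

The symmetries (5.1) preserve the form of $h$. They therefore exclude all remaining branching and merging points.

(b) Choose $v_*\in(0,1)$ with $a':=a(1-v_*^2)^{-3/2}<\varepsilon^2\sigma^2/2$, and suppose that $\varepsilon|\xi|<|g(v_*)|$. Let $\rho$ solve

$$d\rho=(a'/\rho)\,ds+\varepsilon\sigma\,dW,\qquad \rho(0)=X(0).$$

Then $\rho/(\varepsilon\sigma)$ is a Bessel process of dimension $1+2a'/(\varepsilon\sigma)^2<2$, so it hits zero [12, Chapter XI]. By scaling, both its hitting time and its maximum up to that time tend to zero in probability as $X(0)\to0$.

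While $|V|\le v_*$, the difference $X-\rho$ is $C^1$ and has negative derivative wherever it is positive. Hence $X\le\rho$. Since $g(V(s))=X(s)+\varepsilon h(q-s)$, it follows that $X$ reaches zero before $\ell$, and before $|V|$ reaches $v_*$, with probability tending to one as $X(0)\to0$.

A branching point therefore exists almost surely on the event $\varepsilon|h(q)|<|g(v_*)|$. If $h$ has a zero, this event occurs for some rational $q\ne0$. Finally, $h(-1)h(1)<0$ has positive probability, and $h(0)=h_0(0)$. ◁

**Proof of Theorem 5:** Put $K=[-R-a,R+a]$. For small $\varepsilon$, solutions that start in $K$ exist for a full period and move by $O(\varepsilon)$ during it. Hence, uniformly on $K$,

$$\frac{x-P(x)}{\varepsilon}=\int_0^{2\pi}h(y(t))\sin t\,dt\to H(x)\quad\text{as }\varepsilon\to0. \tag{5.9}$$

By Theorem 3, the derivatives converge uniformly to $\Lambda(h,x,0)$. Therefore $H\in C^1$ and

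$$H'(x)=\frac1a\int_0^\pi\frac{h(x+a)-h(x+a\sin t)}{\cos^2t}\,dt+\frac1a\int_\pi^{2\pi}\frac{h(x-a)-h(x+a\sin t)}{\cos^2t}\,dt.$$

For $|x|\le a$, the contribution of $h_0$ to $H'(x)$ equals $a\int_0^{2\pi}h_0''(x+a\sin t)\cos^2t\,dt\ge\pi am$. On $[0,\pi/2]$ we have $1-\cos u\le\sin^2u$ and $\sin u\ge2u/\pi$. So the contribution of $r$ has absolute value at most

$$4a^{\alpha-1}[r]_\alpha\int_0^{\pi/2}\frac{(1-\cos u)^\alpha}{\sin^2u}\,du\le\frac{2\pi a^{\alpha-1}[r]_\alpha}{2\alpha-1}<\pi am.$$

Thus $H'>0$ on $[-a,a]$.

For $a\le x\le R+a$, the contribution of $h_0$ to $H(x)$ is

$$a\int_0^{2\pi}h_0'(x+a\sin t)\cos^2t\,dt\ge\pi amx\ge\pi ma^2.$$

The contribution of $r$ has absolute value at most $2(2a)^\alpha[r]_\alpha<2ma^2$. So $H>0$ on $[a,R+a]$, and in the same way $H<0$ on $[-R-a,-a]$. In particular, $H$ has exactly one zero $\bar x$ in $K$, and $|\bar x|<a$.

For small $\varepsilon$ we therefore have $P(x)<x$ on $[a,R+a]$ and $P(x)>x$ on $[-R-a,-a]$. We also have $0<P'\le e^{-\nu\varepsilon}$ on $[-a,a]$, for some $\nu>0$. Since $P$ is increasing, every orbit in $K$ enters $[-a,a]$ and converges geometrically to the unique fixed point there.

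A solution with $|x(t_0)|\le R$ lies in $K$ at the next multiple of $2\pi$. The Lipschitz statement of Theorem 3 extends the exponential convergence to all times. By (5.9) the fixed point tends to $\bar x$, and the oscillation of $x^*$ is $O(\varepsilon)$. ◁

**Proof of Proposition 1:** For small $\varepsilon$, Theorem 1(a) gives (U). The map $P$ is then continuous on $[-2a,2a]$, and (5.9) holds there. The function $H$ is odd, and

$$H(x)=2\pi ax+\int_0^\pi\big(r(x+a\sin t)-r(x-a\sin t)\big)\sin t\,dt.$$

For $x>0$ the integrand is nonpositive. As $x\to0^+$, the integrand divided by $x$ tends almost everywhere to $-\delta\sin t/\sqrt{a(1-\sin t)}$, whose integral is $-\infty$. By Fatou's lemma, $H(x_1)<0$ for some $x_1\in(0,2a)$. Also $H(2a)=4\pi a^2>0$.

Thus $H$ alternates in sign at $-2a,-x_1,x_1,2a$. For small $\varepsilon$ so does $x-P(x)$, which gives three fixed points. ◁

## 6. Conclusions and Future Work

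For the basic scalar scheme, the regularity that governs uniqueness and convergence is Hölder-1/2, well below Lipschitz. Above this exponent the Poincaré map is differentiable. At this exponent there is an exact gain threshold. Below it the worst costs admit arbitrary itineraries, while the random costs of Corollary 1 retain convergence almost surely.

The results concern a static map of one variable with sinusoidal dither, and the exceptional sets of Theorem 2 depend on the tuning. The cost built in Theorem 1(b) is not unimodal. It remains to determine how the thresholds change with filters, plant dynamics or several inputs, and how many periodic solutions a Brownian cost produces.

## References

[1] B. Alessandro, C. Beatrice, G. Bertotti and A. Montorsi, "Domain-wall dynamics and Barkhausen effect in metallic ferromagnetic materials. I. Theory", *J. Appl. Phys.*, 68, 1990.

[2] A. Buică, J. Llibre and O. Makarenkov, "Asymptotic stability of periodic solutions for nonsmooth differential equations with application to the nonsmooth van der Pol oscillator", *SIAM J. Math. Anal.*, 40, 2009.

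[3] J. Á. Cid and R. L. Pouso, "Does Lipschitz with respect to $x$ imply uniqueness for the differential equation $y'=f(x,y)$?", *Amer. Math. Monthly*, 116, 2009.

[4] P. Hartman, *Ordinary Differential Equations*, 2nd ed., SIAM, 2002.

[5] I. Karafyllis and M. Krstic, "On the existence of periodic solutions with applications to extremum-seeking", arXiv:2602.13615.

[6] M. Krstic and H.-H. Wang, "Stability of extremum seeking feedback for general nonlinear dynamic systems", *Automatica*, 36, 2000.

[7] J. R. Lind, "A sharp condition for the Loewner equation to generate slits", *Ann. Acad. Sci. Fenn. Math.*, 30, 2005.

[8] J. L. Massera, "The existence of periodic solutions of systems of differential equations", *Duke Math. J.*, 17, 1950.

[9] R. McCrickerd, *On Spatially Irregular Ordinary Differential Equations and a Pathwise Volatility Modelling Framework*, PhD thesis, Imperial College London, 2021.

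[10] N. Mimmo, L. Marconi and G. Notarstefano, "Uniform non-convex optimisation via extremum seeking", arXiv:2206.02313.

[11] F. Obersnel and P. Omari, "Period two implies chaos for a class of ODEs", *Proc. Amer. Math. Soc.*, 135, 2007.

[12] D. Revuz and M. Yor, *Continuous Martingales and Brownian Motion*, 3rd ed., Springer, 1999.

[13] S. Rohde and O. Schramm, "Basic properties of SLE", *Ann. of Math.*, 161, 2005.

[14] Y. Tan, D. Nešić and I. Mareels, "On non-local stability properties of extremum seeking control", *Automatica*, 42, 2006.

[15] A. Williams, "Multivariable extremum seeking for locally Lipschitz objectives", arXiv:2609.04401.

[16] C. Wong, "Smoothness of Loewner slits", *Trans. Amer. Math. Soc.*, 366, 2014.
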